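# HOW MUCH TUNING DOES AN OPTIMAL PLUG-IN ESTIMATOR NEED?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a density, or a regression function with Gaussian errors and known design density, in a ball of the Sobolev space $W^p_q[0,1]^d$, where $2<q\le\infty$ and $p>d/q$ is an integer. A class of $2^B$ estimators of $f$ is fixed in advance. Given a bounded linear functional $T$, one selects a member $\hat f$ by looking at $T$ alone and reports $T\hat f$. We show that the smallest possible worst-case ratio of root mean squared error to minimax error is of exact order
$$\max\{1,\ (n^{d/(2p)}/B)^{p\vartheta/(4p+d\vartheta)}\},\qquad \vartheta=1-2/q.$$
The lower bound holds for arbitrary estimators, and kernel estimators with local bandwidths attain it. A class that is rate optimal uniformly over linear functionals must therefore have at least $\exp(cn^{d/(2p)})$ members. For $q=\infty$ and $p>d/2$ we also find the exact exponent that can be lost, in probability, on one fixed functional. Over any uniformly bounded convex set (with densities bounded below), a number of bits proportional to the metric entropy at a scale of order $n^{-1/2}$ is sufficient for optimality.

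*Key words and phrases.* Plug-in estimators, linear functionals, optimal rates, local bandwidths, metric entropy.

## 1. Introduction

A functional $\Lambda(f)$ of an unknown density or regression function is usually estimated by $\Lambda(\hat f)$, where $\hat f$ estimates $f$. Goldstein and Messer (1992) asked for the optimal rate of convergence for a differentiable functional over a ball of $C^p[0,1]$, and whether some convenient class of estimators attains it. They answered both questions for two kinds of nondegenerate functionals. If the derivative of $\Lambda$ is *atomic*, so that its leading part contains a point evaluation, a kernel estimator with bandwidth $n^{-1/(2p+1)}$ is optimal. If the derivative is *smooth*, that is, integration against a bounded function, the bandwidth $n^{-1/(2p)}$ is optimal. For these functionals, one bit of information about $\Lambda$ is enough to tune $\hat f$.

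Many functionals are of neither kind. One might hope to treat them with intermediate bandwidths, or with some better method having a few tuning parameters. We show that this is impossible in general, already for linear functionals, and we determine how much tuning is needed.

Consider any class of $2^B$ estimators, and allow each linear functional to use the member that suits it best. Define the *price* of the class to be the largest ratio, over functionals, of the resulting risk to the minimax risk. Over a ball of $C^p[0,1]^d$, Theorem 4.1 shows that the smallest possible price is of order
$$\max\bigl\{1,\ (n^{d/(2p)}/B)^{p/(4p+d)}\bigr\}. \tag{1.1}$$
Thus the best single estimator pays $n^{d/(8p+2d)}$, and polynomially many estimators improve on it only by a logarithmic factor. A bounded price requires order $n^{d/(2p)}$ bits, which is the number needed to describe $f$ itself to accuracy $n^{-1/2}$. An optimal way to spend $B$ bits is to divide the domain into about $B$ cells and adjust the bandwidth cell by cell.

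Here is a heuristic for (1.1). At one resolution, $f$ has $N$ coefficients, each with signal-to-noise ratio $\tau<1$. A functional that spreads its weight over all of them behaves like a smooth functional, and discarding the coefficients loses a factor $\tau\sqrt N$. A functional that uses only $k$ of them behaves like an atomic functional, and retaining the coefficients loses a factor $1/(\tau\sqrt k)$. For the sum of the two functionals, one should discard those $k$ coefficients and retain the rest. If $k$ is a large multiple of $B$, the estimator cannot be told which they are. Equating the two losses gives $(N/B)^{1/4}$, and solving for the resolution gives (1.1).

The main work is to prove this for arbitrary estimators. A member of the class may be nonlinear, and it need only perform well on a fraction $2^{-B}$ of the functionals. We must show that it cannot serve even so small a fraction.

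The minimax risk of a single linear functional is governed by a modulus of continuity [Donoho and Liu (1991)]. Positive results on plug-in estimation concern special families of functionals; see Giné and Nickl (2008) for uniform central limit theorems and Chen and Gao (2025) for integrals over submanifolds. Hilbert balls are also special. There one regularization estimator is minimax among linear estimators for all linear functionals at once [Li (1982)]. In contrast, we find that order $n^{d/(2p)}$ bits are needed over $W^p_q$ for every $q>2$.

The closest negative result is due to Bickel and Ritov (2003). They showed that one estimator cannot be both rate optimal for $f$ and efficient for the expectations of all bounded functions. Low (1995) and Derumigny and Schmidt-Hieber (2023) proved bias–variance inequalities for arbitrary estimators, and for a class with one member our first lower bound is close in spirit to these. None of these results lets the estimator of $f$ be selected according to the functional, as is done in bandwidth choice and in targeted estimation [van der Laan and Rubin (2006)]. We know of no earlier lower bound on the amount of such selection that is required.

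Section 2 gives the models. Section 3 defines the price and the class that attains it. The results are stated in Section 4, illustrated in Section 5 and proved in Section 6. The kernel is constructed in the Appendix.

## 2. Notation and model assumptions

Let $I=[0,1]^d$ and $2<q\le\infty$, and let $p>d/q$ be an integer. Put
$$\vartheta=1-2/q,\qquad 1/q'=1-1/q,\qquad \|f\|_{(q,p)}=\sum_{|\alpha|\le p}\|D^\alpha f\|_q .$$
Let $\mathscr X$ be $W^p_q(I)$ if $q<\infty$, and $C^p(I)$ if $q=\infty$. Fix $M>1$ and let
$$\mathscr W=\{f\in\mathscr X:\|f\|_{(q,p)}<M\}.$$
By the Sobolev embedding, $\mathscr W$ is uniformly bounded. All results hold under either of the following assumptions.

**Assumption 2.1** (regression). We observe $n$ independent copies of $(X,Y)$, where $Y-f(X)$ is standard normal and independent of $X$. The density $\rho$ of $X$ is known and is bounded away from $0$ and $\infty$ on $I$.

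**Assumption 2.2** (density estimation). We observe $X_1,\dots,X_n$ independent with density $f$, and $\mathscr W$ is restricted to probability densities.

For $w\in L_2$, let $\hat L(w)$ be $n^{-1}\sum w(X_i)Y_i/\rho(X_i)$ in the first model and $n^{-1}\sum w(X_i)$ in the second. Then
$$E_f\hat L(w)=\langle w,f\rangle,\qquad \operatorname{Var}_f\hat L(w)\le C\|w\|_2^2/n. \tag{2.1}$$
The Kullback–Leibler divergence between the laws of the sample under $f$ and $g$ is at most $Cn\|f-g\|_2^2$, provided in the density model that $g$ is bounded below. Hence if $\|f-g\|_2=O(n^{-1/2})$, every estimator of $\Lambda$ errs by at least $|\Lambda(f)-\Lambda(g)|/2$ with probability bounded away from zero, under $f$ or under $g$. We call this the *two-point bound*.

An *estimator of $f$* is any measurable function of the data with values in $\mathscr X$. Randomization is allowed, and the random seed is counted as part of the data. We write $|a|_u$ for the $\ell_u$ norm of a vector. Unless otherwise stated, the constants $c$ and $C$, and those implied by $\asymp$, depend only on $p,q,d,M$ and the bounds on $\rho$.

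## 3. Classes of estimators

### 3.1. The price of a class

For a bounded linear functional $T$ on $\mathscr X$, let
$$R(\hat f,T)=\sup_{f\in\mathscr W}\{E_f(T\hat f-Tf)^2\}^{1/2}.$$
Let $R_n(T)$ be the corresponding minimax risk over all real-valued estimators of $Tf$.

**Definition 3.1.** The *price* of a class $\mathscr E$ of estimators of $f$ is
$$\Pi(\mathscr E)=\sup_{T:\,R_n(T)>0}\ \inf_{\hat f\in\mathscr E}\ \frac{R(\hat f,T)}{R_n(T)} .$$
For $B\ge1$, let $\Pi_n(B)$ be the infimum of $\Pi(\mathscr E)$ over classes with at most $2^B$ members.

Each member may use the data in any way, for instance through cross-validation. The selection among members depends on $T$ and $n$ only. Some restriction of this kind is needed to make the question meaningful, since otherwise one could compute a minimax estimate of $Tf$ and move $\hat f$ along a line until $T\hat f$ equals it.

### 3.2. The modulus

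Put $T^\circ=T$ in regression, and $T^\circ h=T(h-\int h)$ in density estimation. Define
$$\omega_T(\delta)=\sup\{|T^\circ h|:\ \|h\|_{(q,p)}\le1,\ \|h\|_2\le\delta\}.$$
This is subadditive in $T$ and nondecreasing in $\delta$, and $\omega_T(u\delta)\le u\,\omega_T(\delta)$ for $u\ge1$.

We have $|T^\circ h|\le\omega_T(\delta)(\|h\|_2/\delta+\|h\|_{(q,p)})$. The Hahn–Banach theorem on $L_2\times\mathscr X$ therefore gives
$$T^\circ=\langle w,\cdot\rangle+S,\qquad \|w\|_2\le\omega_T(\delta)/\delta,\qquad \|S\|\le\omega_T(\delta). \tag{3.1}$$
The following relation is well known [see Donoho and Liu (1991)]:
$$R_n(T)\asymp\omega_T(n^{-1/2}). \tag{3.2}$$
For one inequality, estimate $T^\circ f$ by $\hat L(w)$ with $\delta=n^{-1/2}$, and note that $Tf-T^\circ f$ is known. For the other, apply the two-point bound to $1$ and $1+ch$, centering $h$ in the density model.

### 3.3. A class with local bandwidths

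Let $k\ge1$ be a power of $2^d$, and divide $I$ into $k$ equal dyadic cubes $R$, called *cells*. Dyadic cubes are taken half-open, except at the boundary of $I$, so that each generation partitions $I$. A *tuning vector* $\nu=(\nu_R)$ consists of positive integers with sum less than $2k$. There are $\binom{2k-1}{k}\le4^{k-1}$ tuning vectors.

Put $s=d+2p/\vartheta$, and let $b>0$ satisfy
$$kb^d\le1,\qquad 2b^{s-d}\le4^{-s}. \tag{3.3}$$
For a dyadic cube $Q\subseteq I$ of side $\ell_Q$, let $\nu(Q)$ be the sum of $\nu_R$ over the cells meeting $Q$. Call $Q$ *heavy* if $\ell_Q^s\le b^s\nu(Q)$. All cubes of side at most $b$ are heavy, so the maximal heavy cubes form a finite partition $\mathscr H$ of $I$. Dyadic partitions adapted to a set function go back to Birman and Solomjak (1967).

With distances measured in the maximum norm, define the local bandwidth
$$r(x)=\max_{Q\in\mathscr H}\{\ell_Q-\operatorname{dist}(x,Q)/8\}.$$
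It is $1/8$-Lipschitz, and
$$b/2\le r(x)\le(2kb^s)^{1/s}\le1/4. \tag{3.4}$$

The Appendix constructs a kernel $K_\nu(x,y)$ of order $p$ with bandwidth $r(x)$ at $x$. Set $\hat f_\nu(x)=\hat L(K_\nu(x,\cdot))$. In the density model, add the constant that makes its integral one. Let $\mathscr K(k,b)$ be the class of these estimators. For $k=1$ it has a single member, with constant bandwidth.

**Proposition 3.2.** *Assume (3.3), and put $\delta=b^p(kb^d)^{\vartheta/2}$. For every bounded linear $T$, some $\hat f_\nu\in\mathscr K(k,b)$ satisfies*
$$R(\hat f_\nu,T)\le C\{\omega_T(b^p)+n^{-1/2}\omega_T(\delta)/\delta\}.$$

## 4. Statement of results

**Theorem 4.1.** *There is an $n_0$ such that, for all $n\ge n_0$ and all $B\ge1$,*
$$\Pi_n(B)\asymp\max\Bigl\{1,\ \Bigl(\frac{n^{d/(2p)}}{B}\Bigr)^{p\vartheta/(4p+d\vartheta)}\Bigr\}.$$
*This order is attained by a class $\mathscr K(k,b)$. In particular, $\Pi_n(B_n)$ stays bounded as $n\to\infty$ if and only if $\liminf B_nn^{-d/(2p)}>0$.*

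The worst functional in Theorem 4.1 may change with $n$. Stone (1980) and Goldstein and Messer (1992) fix the functional and measure error in probability. A power of $n$ is lost in that formulation too. Say that $T$ has *exponent* $\gamma$ if $R_n(T)\asymp n^{-\gamma}$, with constants that may depend on $T$. By (3.2), this means that $\omega_T(\delta)\asymp\delta^{2\gamma}$ for $\delta\le1$.

**Theorem 4.2.** *Let $q=\infty$, $p>d/2$, $0<\gamma<1/2$ and $0\le\beta<d/(2p)$. Put*
$$\gamma^*=\gamma\,\frac{1+(1-2\gamma)\beta}{1+(1-2\gamma)d/(2p)}<\gamma .$$

(a) *For any classes $\mathscr E_n$ with $\log|\mathscr E_n|\le n^{\beta+o(1)}$, there is a bounded linear functional $T$ of exponent $\gamma$, not depending on $n$, such that for every $\gamma'>\gamma^*$,*
$$\lim_{n\to\infty}\ \min_{\hat f\in\mathscr E_n}\ \sup_{f\in\mathscr W}P_f\bigl(|T\hat f-Tf|>n^{-\gamma'}\bigr)=1.$$
*This holds for almost every $T$ under a distribution that does not depend on the classes.*

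(b) *There are classes with $\log_2|\mathscr E_n|\le n^\beta$ such that $\min_{\hat f\in\mathscr E_n}R(\hat f,T)=O(n^{-\gamma^*})$ for every $T$ of exponent $\gamma$.*

The number $n^{d/(2p)}$ is the order of the $L_2$ metric entropy of $\mathscr W$ at scale $n^{-1/2}$ [Birman and Solomjak (1967)]. The next theorem shows that metric entropy gives a sufficient number of bits for general convex models. By Theorem 4.1, this bound cannot be improved in general.

**Theorem 4.3.** *Replace $\mathscr W$ by a convex set $\mathscr V$ of functions bounded in absolute value by $M$. In the density model, assume that its members are densities bounded below by $1/M$. Suppose that for each $\delta>0$ it can be covered by $2^{H(\delta)}<\infty$ balls of radius $\delta$ in $L_2$. Then there is a class of at most $2^{CH(cn^{-1/2})}$ estimators, all with values in $\mathscr V$, whose price for the linear functionals bounded on $\mathscr V$ is at most $C$. The constants depend only on $M$ and the bounds on $\rho$.*

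Finally, we return to nonlinear functionals, with $q=\infty$. As in Goldstein and Messer (1992), suppose that a measurable functional $\Lambda$ has an expansion of order $m$:
$$|\Lambda(f+h)-\Lambda(f)-T_fh|\le C\|h\|_{(2,m,\lambda)}^2\qquad\text{for } f\in\mathscr W,\ \|h\|_{(\infty,m)}\le c. \tag{4.1}$$
Here each $T_f$ is bounded and linear, the constants may depend on $\Lambda$, and $\|h\|_{(2,m,\lambda)}=\sum_{|\alpha|\le m}\|D^\alpha h\|_{L_2(\lambda_\alpha)}$ for finite measures $\lambda_\alpha$. We do not assume that $T_f$ is atomic or smooth.

**Theorem 4.4.** *Let $q=\infty$, $p\ge2m+d$ and $p>d$. Assume (4.1), and put*
$$\Omega_n=n^{-1/2}+\sup_{g\in\mathscr W}\omega_{T_g}(n^{-1/2}).$$
*Let $b=n^{-1/(2p)}$ and $k\asymp b^{-d}$ satisfy (3.3). There is a pilot estimate $\tilde f\in\mathscr W$, based on half of the sample, with the following property. If $\hat f\in\mathscr K(k,b)$ is the member assigned to $T_{\tilde f}$ by Proposition 3.2, computed from the other half, then*
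$$\Lambda(\hat f)-\Lambda(f)=O_P(\Omega_n)\qquad\text{uniformly over }\mathscr W.$$
*No estimator has a faster rate if $\Omega_n=O(\omega_{T_g}(n^{-1/2}))$ for some fixed $g\in\mathscr W$, taken strictly positive in the density model.*

For $d=1$, the condition on $p$ is the one Goldstein and Messer impose for smooth functionals. In Theorem 4.4 the selection uses the data, but only to choose the point of linearization.

## 5. Examples

In these examples $q=\infty$.

**Example 1** (one estimator). The best price for a single estimator is of order $n^{d/(8p+2d)}$. It is attained with a constant bandwidth of order $n^{-2/(4p+d)}$. For $p=2$ and $d=1$, this bandwidth is $n^{-2/9}$, which lies between the atomic choice $n^{-1/5}$ and the smooth choice $n^{-1/4}$. The price is $n^{1/18}$, and order $n^{1/4}$ bits are needed to remove it.

**Example 2** (finitely many tuning parameters). Let the estimators be indexed by $u\in[0,1]^J$, and suppose that for some constant $A$,
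$$\sup_{f\in\mathscr W}\{E_f\|\hat f_u-\hat f_{u'}\|_{(\infty,p)}^2\}^{1/2}\le n^A|u-u'|_\infty .$$
This covers, for instance, smooth kernel density estimators whose bandwidths range over $[n^{-C},1]$.

Rounding $u$ to a grid of mesh $n^{-A-1}$ changes $T\hat f_u$ by at most $\|T\|/n$ in root mean square. The functionals in our lower bounds satisfy $T=T^\circ$, so $\|T\|=\omega_T(1)\le C\sqrt n\,R_n(T)$ and the change is negligible. Both lower bounds therefore apply with $B=O(J\log n)$.

For fixed $J$, take $\beta=0$ in Theorem 4.2. When $p=2$ and $d=1$, there is a functional with the pointwise exponent $2/5$ for which no deterministic sequence of parameter values achieves an exponent above $8/21$.

**Example 3** (a degenerate functional). In their Example 6, Goldstein and Messer consider $\int_0^1f'g$, with $g(0)=g(1)=1$, under the restriction $f(0)=f(1)$. Their plug-in estimator is not optimal there, and they modify the functional. The restriction is convex, so in the regression model Theorem 4.3 applies. It gives one class, with $O(n^{1/(2p)})$ bits, that is optimal for this and every other bounded linear functional on the restricted set. No nondegeneracy condition is needed.

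## 6. Proofs

### 6.1. A hypercube of alternatives

Fix a compactly supported $\psi\in C^p(\mathbb R^d)$ that is orthogonal to polynomials of degree less than $p$ and whose normalized dyadic dilates and translates are orthonormal. A tensor power of a wavelet of Daubechies (1992) will do.

At a sufficiently fine level $b=2^{-j}$, choose $N\asymp b^{-d}$ of these functions, $\psi_1,\dots,\psi_N$, supported in disjoint subcubes of $I$ of side $Cb$. For $\sigma\in\{-1,1\}^N$ and $a\in\mathbb R^N$, put
$$t=c_0b^{p+d/2},\qquad f_\sigma=1+t\sum_i\sigma_i\psi_i,\qquad T_ah=\sum_ia_i\langle h,\psi_i\rangle .$$
For small $c_0$ we have $f_\sigma\in\mathscr W$ and $|f_\sigma-1|\le1/2$. Also $T_a^\circ=T_a$.

By the vanishing moments, $|\langle h,\psi_i\rangle|$ is at most $Cb^{p+d/2-d/q}$ times the $L_q$ norm of the $p$th derivatives of $h$ on the $i$th cube. The inequalities of Bessel and Hölder give
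$$\omega_{T_a}(\delta)\le\min\{\delta|a|_2,\ CtN^{1/q}|a|_{q'}\}. \tag{6.1}$$
For an estimator $\hat f$, put $\hat\sigma_i=\langle\hat f,\psi_i\rangle/t$. Then $T_a(\hat f-f_\sigma)=t\langle a,\hat\sigma-\sigma\rangle$.

Let $\sigma$ be uniform, and let the data $D$ be drawn under $f_\sigma$. Put $\mu_i=E[\sigma_i\mid D]$ and $\tau=C_0t\sqrt n$, where $C_0$ is a large constant.

**Lemma 6.1.**

(i) *Given $D$, the $\sigma_i$ are independent.*

(ii) *There is a statistic $A$ given which the $\mu_i$ are independent with mean zero.*

(iii) *$E\mu_i^2\le\tau^2$. If $nb^d\ge1$, then $E|\mu_i|^u\le C_u\tau^u$ for every $u\ge2$.*

(iv) *If $EF(\sigma)=0$, then $E\{E[F\mid D]^2\}\le\tau^2EF^2$.*

**Proof.** The likelihood is a product of factors, each involving one $\sigma_i$. This gives (i). It also gives $\mu_i=\tanh(\zeta_1+\dots+\zeta_n)$, where $\zeta_l=t\psi_i(X_l)(Y_l-1)$ in regression and $\zeta_l=\operatorname{artanh}(t\psi_i(X_l))$ in density estimation.

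Let $A$ record which cube, if any, contains each $X_l$. Since $\int\psi_i=0$, it is independent of $\sigma$ in both models. Given $A$, the pairs formed by $\sigma_i$ and the observations in the $i$th cube are independent. Moreover $E[\mu_i\mid A]=E[\sigma_i\mid A]=0$. This proves (ii).

For (iii) we may assume $nt^2\le1$, since $|\mu_i|\le1$. Given $\sigma$, the $\zeta_l$ are i.i.d., with
$$|E\zeta_l|\le Ct^2,\qquad nE|\zeta_l|^u\le C_u(nt^2)^{u/2}(nb^d)^{1-u/2}.$$
Now use $|\tanh x|\le|x|$ and Rosenthal's inequality.

For (iv), write $F=\sum_{S\ne\emptyset}F_S\prod_{i\in S}\sigma_i$. By (i), $E[F\mid D]=\sum F_S\prod_{i\in S}\mu_i$. These products are orthogonal by (ii), and each has second moment at most $\tau^2$. □

Part (iv) is a version of the tensorization of maximal correlation [Witsenhausen (1975)].

### 6.2. Proof of Theorem 4.1

*Lower bound.* Associate with an estimator the possibly infinite seminorm
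$$\|a\|_*=\max_\sigma\{E_{f_\sigma}\langle a,\hat\sigma-\sigma\rangle^2\}^{1/2},$$
so that $R(\hat f,T_a)\ge t\|a\|_*$. Let $g$ be standard normal in $\mathbb R^N$. The next lemma says that an estimator either fails on all but an exponentially small fraction of the spread-out functionals, or is noisy in half of all directions.

**Lemma 6.2.** *There is a numerical constant $c_1\in(0,1/4)$ with the following property. If $1\le k\le c_1N$ and $k\tau^2\le c_1$, then every estimator satisfies at least one of:*

(a) *$P(\|g\|_*\le c_1N)\le e^{-k}$;*

(b) *for some orthogonal projection $P_1$ of rank at least $N/2$, $\|a\|_*\ge(c_1/\tau)|P_1a|_2$ for all $a$.*

**Proof.** Suppose that both fail. The symmetric convex set $G=\{a:\|a\|_*\le c_1N\}$ has Gaussian measure greater than $e^{-k}$. In particular, the seminorm is finite and $G$ is closed.

Let $\Gamma=E(\hat\sigma-\sigma)(\hat\sigma-\sigma)^\top$ under the uniform prior. Denote its eigenvalues by $\lambda_1\ge\dots\ge\lambda_N$ and its orthonormal eigenvectors by $v_i$. We have $a^\top\Gamma a\le\|a\|_*^2$. Since (b) fails,
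$$\lambda_i<(c_1/\tau)^2\qquad\text{for }i\ge N_1:=\lceil N/2\rceil. \tag{6.2}$$
With $u=k/(c_1N)^2$, Markov's inequality gives
$$e^{-k}<P(g^\top\Gamma g\le c_1^2N^2)\le e^{k/2}\prod_i(1+u\lambda_i)^{-1/2}.$$
Hence $\sum\log(1+u\lambda_i)<3k$, and so
$$\sum_i\min(u\lambda_i,1)\le5k. \tag{6.3}$$

We now construct a random element of $G$ that is correlated with $\sigma$. Talagrand (1996) proved that the squared quadratic Wasserstein distance from a probability measure to the standard Gaussian is at most twice its relative entropy. Apply this to the Gaussian conditioned on $G$. It follows that the point $\bar g$ of $G$ nearest to $g$ satisfies $E|g-\bar g|_2^2\le2k$. Also, $\bar g$ is an odd function of $g$, and $|\bar g|_2\le|g|_2$.

Let $P_0$ be the projection onto the span of the $v_i$ with $i\ge N_1$, and put $a=E[\bar g\mid P_0g]$. By convexity and Jensen's inequality,
$$a\in G,\qquad Ea=0,\qquad E|a|_2^2\le N,\qquad E|a-P_0g|_2^2\le2k .$$
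Take $\sigma_i=\operatorname{sign}g_i$ and, given $g$, draw $D$ under $f_\sigma$. Since $a\in G$, we have $|E\langle a,\hat\sigma-\sigma\rangle|\le c_1N$. Also $E\langle P_0g,\sigma\rangle=\sqrt{2/\pi}\operatorname{tr}P_0$, and $\operatorname{tr}P_0\ge N/2$. Thus, for small $c_1$,
$$E\langle a,\hat\sigma\rangle\ge N/\sqrt{2\pi}-\sqrt{2kN}-c_1N\ge N/3. \tag{6.4}$$

For the opposite inequality, put $\alpha_i=(E\langle a,v_i\rangle^2)^{1/2}$. Lemma 6.1(iv), applied to $F=E[\langle a,v_i\rangle\mid\sigma]$, and the Cauchy–Schwarz inequality give
$$E\langle a,\hat\sigma\rangle\le\tau\sum_i\alpha_i(\sqrt{\lambda_i}+1).$$
The properties of $a$ imply
$$\sum_i\alpha_i\le N,\qquad \sum_i\alpha_i^2\lambda_i\le c_1^2N^2,\qquad \sum_{i<N_1}\alpha_i^2\le2k .$$

Split $\sum\alpha_i\sqrt{\lambda_i}$ into three parts. By (6.3), at most $5k$ indices have $u\lambda_i>1$, and they contribute at most $\sqrt{5k}\,c_1N$. The other eigenvalues sum to at most $5c_1^2N^2$, so those with $i<N_1$ contribute at most $\sqrt{10k}\,c_1N$. By (6.2), the rest contribute at most $c_1N/\tau$. Therefore
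$$E\langle a,\hat\sigma\rangle\le(6c_1\tau\sqrt k+c_1+\tau)N\le8\sqrt{c_1}\,N .$$
For small $c_1$ this contradicts (6.4). □

For an integer $k$, define the sparse vector $z=\sum_{l=1}^kg_l'e_{i_l}$. Here the $e_i$ are the coordinate vectors, the $g'_l$ are standard normal and the $i_l$ are uniform on $\{1,\dots,N\}$. These variables are independent of each other and of $g$.

**Lemma 6.3.** *If $k\le N/4$ and $P_1$ is an orthogonal projection of rank at least $N/2$, then $P(|P_1z|_2^2\le k/16)\le e^{-k/32}$.*

**Proof.** Let $\Sigma$ be the Gram matrix of the vectors $P_1e_{i_l}$. Let $d_l\le1$ be the distance of the $l$th vector from the span of its predecessors. Then
$$E[d_l^2\mid i_1,\dots,i_{l-1}]\ge(N/2-k)/N\ge1/4 .$$
The matrix $\mathrm{Id}+\Sigma$ is the Gram matrix of the vectors $(e_l,P_1e_{i_l})$, so its determinant is at least $\prod(1+d_l^2)$. Since $(1+x)^{-1/2}\le1-x/4$ on $[0,1]$,
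$$Ee^{-|P_1z|_2^2/2}=E\det(\mathrm{Id}+\Sigma)^{-1/2}\le(15/16)^k\le e^{-k/16}.$$
Markov's inequality completes the proof. □

Now fix a class with at most $2^B$ members, and put
$$\Psi=(n^{d/(2p)}/B)^{p\vartheta/(4p+d\vartheta)}.$$
Every price is at least $1$, so we may assume that $\Psi$ exceeds a large constant. Take $k=64\lceil B\rceil$, and choose a dyadic $b$ with $b^p\asymp\Psi n^{-1/2}$. Then $b\to0$ uniformly in $B$, and
$$\tau\sqrt N\asymp\Psi,\qquad N/k\asymp\Psi^{4/\vartheta},\qquad k\tau^2\asymp\Psi^{2-4/\vartheta}\le\Psi^{-2}. \tag{6.5}$$
So both lemmas apply. Put $a=g+\tau Nk^{-1/2}z$.

Anderson's (1955) inequality states that translating a symmetric convex set cannot increase its measure under a centered Gaussian law. Apply it conditionally on the indices $i_l$. For each member of the class, we obtain
$$P(\|a\|_*\le c_1N/4)\le\min\bigl\{P(\|g\|_*\le c_1N/4),\ P(\tau\|z\|_*\le c_1\sqrt k/4)\bigr\}\le e^{-k/32}.$$
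The last step uses the first probability in case (a) of Lemma 6.2. In case (b) it uses the second probability and Lemma 6.3.

We have $2^Be^{-k/32}<1/2$. By Markov's inequality, $|g|_2\le2\sqrt N$ and $|z|_2\le2\sqrt k$ hold together with probability at least $1/2$. Hence some realization satisfies these two bounds and also
$$R(\hat f,T_a)\ge c_1tN/4\qquad\text{for every member }\hat f .$$
Since $z$ has at most $k$ nonzero coordinates, $|z|_{q'}\le2k^{1/q'}$. By (3.2), (6.1) and (6.5),
$$R_n(T_a)\le C\sqrt{N/n}+CtN\,\tau\sqrt N\,(k/N)^{\vartheta/2}\le CtN/\Psi .$$
The price of the class is therefore at least $c\Psi$.

*Achievability.* We first prove Proposition 3.2. Use the decomposition (3.1) with the stated $\delta$, noting that $\delta^2=(kb^s)^\vartheta$. Write $\omega=\omega_T(\delta)$.

The Hahn–Banach and Riesz theorems give $Sh=\sum_{|\alpha|\le p}\int D^\alpha h\,d\pi_\alpha$. For $q=\infty$, each $\pi_\alpha$ has total variation at most $\omega$. For $q<\infty$, it has a density $g_\alpha$ with $\|g_\alpha\|_{q'}\le\omega$. Let $\mu$ be the probability measure proportional to $\sum|\pi_\alpha|$ in the first case, and to $\sum|g_\alpha|^{q'}dx$ in the second. If $S=0$, take any probability measure. Then
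$$|Sh|\le C\omega\,\mu(\operatorname{supp}h)^{1/q'}\|h\|_{(q,p)}. \tag{6.6}$$
Choose $\nu_R=\max\{1,\lceil k\mu(R)\rceil\}$. This is a tuning vector.

Let $K=\sum_j\phi_jP_j$ be the operator with kernel $K_\nu$, in the notation of the Appendix. In both models,
$$T(\hat f_\nu-f)=\hat L(w_\nu)-T^\circ f,\qquad\text{where }\langle w_\nu,h\rangle=T^\circ Kh\ \text{ for }h\in L_2 .$$
By Lemma A.2(ii), the bias $T^\circ(Kf-f)$ is at most $C\omega_T(b^p)$ in absolute value. By (2.1), it remains to show that $\|w_\nu\|_2\le C\omega/\delta$.

Let $\|h\|_2\le1$. Lemma A.2(i) gives $|\langle w,Kh\rangle|\le C\omega/\delta$. Since $s\vartheta/2=p+d/2-d/q$, it also gives
$$\|\phi_jP_jh\|_{(q,p)}\le Cr_j^{-s\vartheta/2}\|h1_{V_j}\|_2 .$$
The sets $V_j$ are disjoint and $2/q'=1+\vartheta$. Hence (6.6), the Cauchy–Schwarz inequality and Lemma A.1(ii) yield
$$|SKh|^2\le C\omega^2\sum_j\mu(W_j)\Bigl(\frac{\mu(W_j)}{r_j^s}\Bigr)^{\vartheta}\le\frac{C\omega^2}{(kb^s)^\vartheta}\sum_j\mu(W_j)\le\frac{C\omega^2}{\delta^2}.$$
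The last step uses the bounded overlap of the $W_j$. This proves the proposition.

For the theorem, let $k$ be the largest power of $2^d$ not exceeding $\max\{1,\min(B/2,n^{d/(2p)})\}$. Then $4^{k-1}\le2^B$. Put
$$\Psi_k=(n^{d/(2p)}/k)^{p\vartheta/(4p+d\vartheta)}\ge1,\qquad b^p=\Psi_kn^{-1/2}.$$
Then $kb^d=\Psi_k^{-4/\vartheta}$ and $\delta=n^{-1/2}/\Psi_k$, and (3.3) holds for large $n$. Both terms in Proposition 3.2 are at most $\Psi_k\,\omega_T(n^{-1/2})$. By (3.2), the price of $\mathscr K(k,b)$ is at most $C\Psi_k$, which has the required order. □

### 6.3. Proof of Theorem 4.2

*Lower bound.* The preceding argument needs second moments, which are not available here. We shall instead couple many independent samples to one functional and use the following bound.

**Lemma 6.4.** *Let $Z\in\mathbb R^J$ have independent standard Cauchy coordinates, and let $H$ be an $l\times J$ matrix of rank $l$. For all $x\in\mathbb R^l$ and $\eta>0$,*
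$$P\bigl(HZ\in x+\eta H[-1,1]^J\bigr)\le\eta^l .$$

**Proof.** The body $\mathcal Z=H[-1,1]^J$ has support function $|H^\top v|_1$, and $HZ$ has characteristic function $\exp(-|H^\top v|_1)$. By Fourier inversion, the density of $HZ$ is at most $(2\pi)^{-l}\,l!\operatorname{vol}(\mathcal Z^\circ)$, where $\mathcal Z^\circ$ is the polar body. The Blaschke–Santaló inequality gives
$$\operatorname{vol}(\mathcal Z)\operatorname{vol}(\mathcal Z^\circ)\le\pi^l/\Gamma(l/2+1)^2\le(2\pi)^l/l! .$$
So the density is at most $1/\operatorname{vol}(\mathcal Z)$. □

Put $v=\gamma^*/(2p\gamma)$ and $\alpha=\beta/(dv)$. Direct calculation gives $v<1/(2p)<1/d$, $0\le\alpha<1$ and
$$\tfrac12-pv+(\beta-dv)(\tfrac12-\gamma)=0. \tag{6.7}$$

**Step 1: the functional.** At each sufficiently fine level $j$, with $b,N,t$ as in Section 6.1, put
$$k=N^\alpha,\qquad \kappa=j^{-5}(k/N)^\gamma,\qquad \theta=b^{2p\gamma}/(tN).$$
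Let $U$ be uniform on $[-1,1]^N$. Let $Z$ have independent standard Cauchy coordinates, conditioned on $|Z|_\infty\le N/k$. The conditioning event has probability at least $e^{-k}$, because a standard Cauchy variable lies in $[-x,x]$ with probability at least $e^{-1/x}$ for $x\ge1$. Take all these vectors independent, within and across levels. Set $a=U+\kappa Z$, and let $T$ be the sum over levels of $\theta T_a$.

We have $E|Z_i|\le Cj$. By the Borel–Cantelli lemma, almost surely
$$|Z|_1\le j^3N\ \text{ for all large }j,\qquad |U|_1/N\to1/2. \tag{6.8}$$
For those $j$ we also have $|Z|_2^2\le j^3N^2/k$. Use (6.1), the relation $t\sqrt N\asymp b^p$ and the inequality $\min(x,y)\le x^{2\gamma}y^{1-2\gamma}$. They give
$$\omega_{\theta T_U}(\delta)\le Cb^{2p\gamma}\min(\delta b^{-p},1),\qquad \omega_{\theta\kappa T_Z}(\delta)\le Cj^{-2}\delta^{2\gamma}.$$
Each of the finitely many exceptional levels contributes $O(\delta)$. Summing over levels shows that $T$ converges in norm and that $\omega_T(\delta)=O(\delta^{2\gamma})$.

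Conversely, let $h=f_\sigma-1$ with $\sigma=\operatorname{sign}U$ at level $j$. Then $\|h\|_{(\infty,p)}\le C$ and $\|h\|_2\asymp b^p$. By orthogonality between levels and (6.8), $Th=(1/2+o(1))b^{2p\gamma}$. Thus $T$ has exponent $\gamma$ almost surely.

**Step 2: reduction to one level.** Fix $\pi_0\in(0,1)$ and $0<\varepsilon<1/d-v$. Let $\eta\in(0,1)$ be a small constant depending on $\pi_0$, to be chosen in Step 5. For sample size $n$, consider a level with $b\asymp n^{-v-\varepsilon}$. For large $n$ we have $nb^d\ge1$ and $k\ge cn^\beta$. By (6.7),
$$\tau\sqrt k\,(N/k)^\gamma\asymp\sqrt n\,b^p(k/N)^{1/2-\gamma}\le Cn^{-\varepsilon}.$$
Put $L=\lceil n^{\varepsilon/2}k\rceil$. For large $n$,
$$\tau\sqrt L\le n^{-\varepsilon/2}\kappa,\qquad \log|\mathscr E_n|\le L. \tag{6.9}$$

Condition on the coefficients at all other levels. For each estimator,
$$T\hat f-Tf_{\sigma'}=\theta t\{\langle a,\hat\sigma(D)-\sigma'\rangle+y(D)\},$$
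where $y$ comes from the other levels and does not involve $a$. Let $\mathcal S$ be the set of $(U,Z)$ for which
$$\bigl||U|_1-N/2\bigr|+\kappa|Z|_1\le\eta N \tag{6.10}$$
and some member of $\mathscr E_n$ satisfies
$$P_{f_{\sigma'}}\bigl(|\langle a,\hat\sigma-\sigma'\rangle+y|\le\eta N\bigr)\ge\pi_0\qquad\text{for all }\sigma'. \tag{6.11}$$
On $\mathcal S$, select the first such member.

We shall prove that $P(\mathcal S)=O(n^{-2})$, uniformly in the other levels. This suffices. Indeed, by (6.8), condition (6.10) holds almost surely for large $n$. So almost surely, for large $n$, no member satisfies (6.11). Every member then errs by more than $\eta b^{2p\gamma}\asymp\eta n^{-\gamma^*-2p\gamma\varepsilon}$, with probability above $1-\pi_0$, under some $f_{\sigma'}$. Letting $\varepsilon$ and $\pi_0$ tend to zero through countable sets gives (a).

**Step 3: one sample.** Draw $(U,Z)$ and an independent $\xi$ uniform on $[-1,1]$. Obtain $\sigma'$ by multiplying the signs of the $U_i$ by independent random signs of mean $\xi$. Then draw $D$ under $f_{\sigma'}$.

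Under (6.10), Chebyshev's inequality shows that $|\langle a,\sigma'\rangle-\xi N/2|\le2\eta N$, except with conditional probability at most $1/(\eta^2N)$. Hence, for large $n$ and given $(U,Z)\in\mathcal S$, the selected member satisfies
$$|\langle a,\hat\sigma(D)\rangle+y(D)-\xi N/2|\le3\eta N \tag{6.12}$$
with probability at least $\pi_0/2$.

This experiment has a second description. The variables $\xi$ and $D$ are independent, and $D$ has the mixture law of Lemma 6.1. Given $(\xi,D)$, the $U_i$ are independent with densities
$$\tfrac12\{1+\xi\mu_i(D)\operatorname{sign}u\},\qquad |u|\le1 .$$
The vector $Z$ is independent of all these variables.

**Step 4: $L$ samples.** Draw independent copies $(\xi_l,D_l)$, $l\le L$, of $(\xi,D)$. Put
$$\bar\mu_i=\sum_{l\le L}\xi_l\mu_i(D_l),\qquad \tilde\mu_i=\bar\mu_i\,1\{|\bar\mu_i|\le\eta\kappa\}.$$
Independently draw $Z$, and $U'$ uniform on $[-1,1]^N$. Define $U_i\in[-1,1]$ by
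$$U_i-\tilde\mu_i(1-|U_i|)=U_i' .$$
This is a quantile transformation. Given all the pairs $(\xi_l,D_l)$, the $U_i$ are independent with densities $(1+\tilde\mu_i\operatorname{sign}u)/2$. Moreover,
$$|U-U'|_\infty\le\eta\kappa. \tag{6.13}$$

We claim that each $(U,Z,\xi_l,D_l)$ has nearly the law in Step 3. Condition on $D_l$, on all the $\xi$'s and on the statistics $A$ of the other samples. By Lemma 6.1(ii), the $\bar\mu_i$ are then independent with means $\xi_l\mu_i(D_l)$. So the $U_i$ are independent, with densities of the same form and with $\tilde\mu_i$ replaced by its conditional mean. The total variation distance from the law in Step 3 is therefore at most
$$e_n=\sum_iE\bigl[|\bar\mu_i|\,1\{|\bar\mu_i|>\eta\kappa\}\bigr].$$
Lemma 6.1(iii) and Rosenthal's inequality give $E|\bar\mu_i|^u\le C_u(\tau\sqrt L)^u$. Since $N\le Cn$, taking $u$ large and using (6.9) gives $e_n=O(n^{-2})$.

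Let $F_l$ be the event that $(U,Z)\in\mathcal S$ and the selected member satisfies (6.12) for $(\xi_l,D_l)$. Let $F$ be the event that at least $L'=\lceil\pi_0L/4\rceil$ of the $F_l$ occur. Then
$$L^{-1}\sum_l1_{F_l}\le(\pi_0/4)\,1\{(U,Z)\in\mathcal S\}+1_F .$$
Continue to write $P(\mathcal S)$ for the probability under the original law of $(U,Z)$. By Step 3, $P(F_l)\ge\pi_0P(\mathcal S)/2-e_n$. Taking expectations yields
$$\pi_0P(\mathcal S)/4\le P(F)+2e_n. \tag{6.14}$$

**Step 5: the probability of $F$.** Fix a member of $\mathscr E_n$ and a set $\mathcal I$ of $L'$ indices. Condition on $U',D_1,\dots,D_L$. The variables $Z$ and $\xi_l$ remain independent, with their original laws. Consider the linear map
$$H(Z,\xi_{\mathcal I})=\bigl(\kappa\langle Z,\hat\sigma(D_l)\rangle-\xi_lN/2\bigr)_{l\in\mathcal I},$$
which has rank $L'$. If (6.12) holds for every $l\in\mathcal I$, then (6.13) implies
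$$H(Z,\xi_{\mathcal I})\in x+6\eta H[-1,1]^{N+L'},\qquad x_l=-\langle U',\hat\sigma(D_l)\rangle-y(D_l).$$
The density of $(Z,\xi_{\mathcal I})$ is at most $e^k\pi^{L'}$ times the product Cauchy density. By Lemma 6.4, this event has probability at most $e^k(6\pi\eta)^{L'}$.

Sum over the members and the sets $\mathcal I$. By (6.9) and $k\le L$,
$$P(F)\le e^L\,2^L\,e^L(6\pi\eta)^{L'}\le e^{-L}$$
when $\eta$ is small enough in terms of $\pi_0$. Since $L\ge n^{\varepsilon/2}$, (6.14) gives $P(\mathcal S)=O(n^{-2})$. This proves (a).

*Achievability.* Use $\mathscr K(k,b)$ with $b=n^{-v}$ and with $k$ the largest power of $2^d$ not exceeding $\max(1,n^\beta/2)$. Since $\beta<dv$, (3.3) holds for large $n$. For $T$ of exponent $\gamma$, Proposition 3.2 bounds the risk by a constant times
$$b^{2p\gamma}\bigl\{1+n^{-1/2}b^{-p}(kb^d)^{\gamma-1/2}\bigr\}.$$
By (6.7), this is $O(n^{-\gamma^*})$. □

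### 6.4. Proof of Theorem 4.3

We use the duality theorem of Artstein, Milman and Szarek (2004). Write $\mathcal N(A,A')$ for the least number of translates of $A'$ that cover $A$. Their theorem gives numerical constants $c,C$ such that, in every dimension, for every symmetric convex body $G$ and the Euclidean unit ball $\mathbb B$,
$$\log\mathcal N(\mathbb B,\delta G^\circ)\le C\log\mathcal N(G,c\delta\mathbb B).$$

Let $\delta=n^{-1/2}$ and $\mathscr D=\mathscr V-\mathscr V$. Let $E$ be the span of a finite $\delta$-net contained in $\mathscr D$, and let $G$ be the closure of the projection of $\mathscr D$ onto $E$. Apply the duality theorem in $E$, and move the centers of the cover into $\mathbb B$ at the cost of doubling its radius. Every element of $\mathscr D$ is within $\delta$ of $E$. We thus obtain a set $\mathscr U$ in the unit ball of $L_2$, with $\log_2|\mathscr U|\le CH(c\delta)$, such that
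$$\min_{u\in\mathscr U}\ \sup_{h\in\mathscr D}|\langle w-u,h\rangle|\le3\delta\qquad\text{whenever }\|w\|_2\le1 .$$

For $u\in\mathscr U$, let $\hat f_u$ minimize $|\langle u,g\rangle-\hat L(u)|$ over $g$ in a finite $\delta$-net contained in $\mathscr V$. Then
$$|\langle u,\hat f_u-f\rangle|\le2|\hat L(u)-\langle u,f\rangle|+\delta. \tag{6.15}$$

Let $T$ be linear, bounded on $\mathscr V$ and not constant there. Scale it so that
$$\sup\{|Th|:h\in\mathscr D,\ \|h\|_2\le\delta\}=\delta .$$
By the two-point bound, its minimax risk is at least $c\delta$. Repeat the argument for (3.1), with the gauge of $\mathscr D$ in place of the Sobolev norm. It gives $w$ with $\|w\|_2\le1$ and $|Th-\langle w,h\rangle|\le\delta$ on $\mathscr D$. So some $u\in\mathscr U$ satisfies $|Th-\langle u,h\rangle|\le4\delta$ on $\mathscr D$.

Since $\hat f_u-f\in\mathscr D$, (6.15) and (2.1) bound the risk of $T\hat f_u$ by $C\delta$. □

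### 6.5. Proof of Theorem 4.4

*Lower bound.* Let $h$ attain at least half of the supremum defining $\omega_{T_g}(n^{-1/2})$, and center it in the density model. For small $c$, we have $g+ch\in\mathscr W$. The Gagliardo–Nirenberg inequality gives
$$\|h\|_{(\infty,m)}\le Cn^{-(p-m)/(2p+d)}=o(n^{-1/4}).$$
By (4.1) and the hypothesis on $g$, $|\Lambda(g+ch)-\Lambda(g)|\ge c'\Omega_n$ for large $n$. The two-point bound applies.

*Achievability.* By (3.4), every member of $\mathscr K(k,b)$ has
$$cn^{-1/(2p)}\le r(x)\le Cn^{-1/(2p+d)}.$$
Consider first the estimator before normalization. For $|\alpha|\le m$, Lemma A.2 and (2.1) give
$$E_f\{D^\alpha(\hat f_\nu-f)(x)\}^2\le C\{r(x)^{2(p-m)}+n^{-1}r(x)^{-2m-d}\}\le Cn^{-1/2},$$
since $p\ge2m+d$. Bounding a maximum over the $O(b^{-d})$ sets $V_j$ by a sum also gives
$$E_f\|\hat f_\nu-Kf\|_{(\infty,m)}^2\le Cn^{-1}b^{-2m-2d}.$$
This is a negative power of $n$, because the hypotheses imply $p>m+d$. The squared bias is $O(n^{-1/2})$ uniformly in $x$. The normalizing constant in the density model has mean square $O(n^{-1/2})$.

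Hence, for some $\epsilon>0$, the norm
$$\|h\|_{[n]}=n^{1/4}\|h\|_{(2,m,\lambda)}+n^\epsilon\|h\|_{(\infty,m)}$$
satisfies $E_f\|\hat f_\nu-f\|_{[n]}^2=O(1)$, uniformly in $f$ and $\nu$.

Compute one fixed member from the first half of the sample. Let $\tilde f$ be a point of a countable dense subset of $\mathscr W$ whose distance from that member, in this norm, is within $1$ of the infimum. Then $\|\tilde f-f\|_{[n]}=O_P(1)$. Conditioning on the first half shows that $\|\hat f-f\|_{[n]}=O_P(1)$ as well.

Expand both $\Lambda(\hat f)$ and $\Lambda(f)$ about $\tilde f$. This gives
$$\Lambda(\hat f)-\Lambda(f)=T_{\tilde f}(\hat f-f)+O_P(n^{-1/2}).$$
Apply Proposition 3.2 conditionally on $\tilde f$, with $b^p\asymp\delta\asymp n^{-1/2}$. The first term is then $O_P(\Omega_n)$. □

## APPENDIX

### A.1. The kernel

Let $r$ be the local bandwidth of Section 3.3, and write $I(x,u)=\{y\in I:|y-x|_\infty<u\}$. Choose a maximal family of points $x_j\in I$ for which the sets $V_j=I(x_j,r_j)$, with $r_j=r(x_j)$, are disjoint. By (3.4), there are $O(b^{-d})$ of them. Put $W_j=I(x_j,4r_j)$.

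We use the usual Whitney covering argument. By maximality, each $x\in I$ satisfies, for some $j$,
$$|x-x_j|_\infty<r(x)+r_j\le2r_j+|x-x_j|_\infty/8 .$$
So the sets $I(x_j,3r_j)$ cover $I$. On $W_j$ we have $r_j/2\le r\le3r_j/2$. Comparing volumes of the disjoint $V_j$ shows that the $W_j$ have bounded overlap.

Take a smooth nonnegative function equal to $1$ on $[-3,3]^d$ and supported in $(-4,4)^d$. Rescale it about each $x_j$ by $r_j$, and divide by the sum of the rescaled functions. This gives a partition of unity $(\phi_j)$ on $I$ with
$$\operatorname{supp}\phi_j\subset W_j,\qquad |D^\alpha\phi_j|\le Cr_j^{-|\alpha|}\quad\text{for }|\alpha|\le p .$$

Let $(e_{jl})_l$ be a basis of the polynomials of degree less than $p$ that is orthonormal in $L_2(V_j)$. Put $P_jh=\sum_l\langle h,e_{jl}1_{V_j}\rangle e_{jl}$. The kernel is
$$K_\nu(x,y)=\sum_j\phi_j(x)\sum_le_{jl}(x)e_{jl}(y)1_{V_j}(y),$$
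and its operator is $K=\sum_j\phi_jP_j$.

### A.2. Properties

**Lemma A.1.**

(i) *$\int_Ir^{s-d}\le Cb^{s-d}$.*

(ii) *If a probability measure $\mu$ satisfies $k\mu(R)\le\nu_R$ for all cells, then $\mu(W_j)\le Cr_j^s/(kb^s)$.*

**Proof.** The term of $r$ belonging to $Q$ is at most $\ell_Q$, and it is positive on a set of volume at most $(17\ell_Q)^d$. So $\int r^{s-d}\le17^d\sum_{Q\in\mathscr H}\ell_Q^s$.

The cubes of $\mathscr H$ that are unions of cells contribute at most $2kb^s\le2b^{s-d}$ to this sum. Those strictly inside a cell $R$ have side at most $b\nu_R^{1/s}$ and total volume at most $1/k$. They contribute at most $b^{s-d}\nu_R/k$. Summing over $R$ proves (i).

At most $5^d$ dyadic cubes with side in $(2r_j,4r_j]$ meet $W_j$, and they cover it. None is heavy, because $r\ge\ell_Q$ on a heavy cube $Q$, whereas $r\le3r_j/2$ on $W_j$. Each therefore satisfies $k\mu(Q)\le\nu(Q)<(4r_j/b)^s$. This proves (ii). □

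**Lemma A.2.**

(i) *For $h\in L_2$ and $|\alpha|\le p$,*
$$\|D^\alpha(\phi_jP_jh)\|_\infty\le Cr_j^{-|\alpha|-d/2}\|h1_{V_j}\|_2,\qquad \|Kh\|_2\le C\|h\|_2 .$$

(ii) *For $f\in\mathscr W$,*
$$\|f-Kf\|_{(q,p)}\le C,\qquad \|f-Kf\|_2\le Cb^p .$$
*If $q=\infty$, then also $|D^\alpha(f-Kf)|\le Cr^{p-|\alpha|}$ pointwise, for $|\alpha|\le p$.*

**Proof.** The sets $V_j\subset W_j$ are boxes whose sides are comparable to $r_j$. The first bound follows by scaling and the equivalence of norms on polynomials of bounded degree. The second follows from the first, by bounded overlap and the disjointness of the $V_j$.

Since $P_j$ reproduces polynomials of degree less than $p$, the Bramble–Hilbert lemma gives, for $u\in\{2,q\}$ and $|\alpha|\le p$,
$$\|D^\alpha(f-P_jf)\|_{L_u(W_j)}\le Cr_j^{p-|\alpha|}\|\nabla^pf\|_{L_u(W_j)} .$$
Write $f-Kf=\sum\phi_j(f-P_jf)$. Leibniz's rule and bounded overlap give the Sobolev bound and the pointwise bound.

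Finally, $s-d=2p/\vartheta$. Hölder's inequality and Lemma A.1(i) give
$$\|f-Kf\|_2^2\le C\int r^{2p}|\nabla^pf|^2\le C\Bigl(\int r^{s-d}\Bigr)^{\vartheta}\|\nabla^pf\|_q^2\le Cb^{2p}.\qquad\square$$
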